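# Interdiction Games and Sparse Reformulations, with and without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interdiction games are often solved through a single-level model with one interdiction cut per follower solution. Fischetti, Ljubić, Monaci, and Sinnl proved that this model is exact, without big-M coefficients, when the follower is downward monotone. We strengthen their theorem in two ways. First, we require only that follower solutions split into removable blocks of at most $\rho$ items; monotone followers have $\rho=1$. Second, we bound the number of cuts needed. Suppose that the leader interdicts at most $k$ items and that the item-free part of each optimal response has nonnegative profit. Then $e(k+1)(\rho/\varepsilon)^k$ cuts give the value of every leader policy within relative error $\varepsilon$, whatever the size of the game. For $\varepsilon\le1/2$, $(\Omega(\rho/\varepsilon))^k$ cuts can be necessary. For monotone followers with binary items, we prove a sharper bound, which knapsack interdiction attains up to a factor $(1+o(1))^k$ as $\varepsilon\to0$. The upper bounds also limit the number of follower problems that branch-and-cut with relative gap $\varepsilon$ solves at integer points. The lower bounds extend to all deterministic methods with oracle access to the follower and, up to a polynomial factor, to arbitrary linear inequalities in the same variables.

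**Keywords:** interdiction games • bilevel optimization • branch-and-cut • knapsack interdiction • set-pair inequalities

## 1. Introduction and Problem Definition

An *interdiction game* (IG) is played by two opponents who move in turn. The leader blocks some items, and the follower then solves an optimization problem with the items that remain. The leader wants the follower's profit to be as small as possible. Such models are used in marketing, in infrastructure protection, and in the control of illegal traffic.

We adopt the setting of Fischetti et al. (2019). The follower variables are indexed by $N\cup R$, where $N$ is the set of $n$ *items* and the variables in $R$ cannot be interdicted. For rational data, let

$$Y=\{y:\ Qy\le Q_0,\quad 0\le y_j\le u_j\ \ \forall j\in N,\quad y_j\text{ integer}\ \ \forall j\in J_y\}.$$

The leader chooses a *policy* $x$ from a nonempty mixed-integer set $X$ in which $x_j$ is binary for all $j\in N$. The game is

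$$\mathrm{OPT}=\min_{x\in X}\Phi(x),\qquad \Phi(x)=\max\{d^\top y:\ y\in Y,\ y_j\le u_j(1-x_j)\ \ \forall j\in N\}. \tag{1}$$

We write $S(x)=\{j\in N:x_j=1\}$ and let $k\ge1$ be an integer with $|S(x)|\le k$ for all $x\in X$. The follower problem is assumed feasible and bounded for all $x\in X$. We fix an optimal response $y^*(x)$ that depends only on $S(x)$. For a vector $v$ and a set $S$, we write $v(S)=\sum_{j\in S}v_j$.

A follower is *monotone* if decreasing item variables, subject to nonnegativity and integrality, preserves feasibility. Fischetti et al. (2019) show that one may then take $Q_N\ge0$ and $d_N>0$, and we do so. Their main result (Theorems 2 and 3 of that paper) is that, for a monotone follower and $x\in X$, the constraint $w\ge\Phi(x)$ is equivalent to the *interdiction cuts*

$$w\ge d_R^\top\hat y_R+\sum_{j\in N}d_j\hat y_j(1-x_j), \tag{2}$$

taken over all extreme points $\hat y$ of $\operatorname{conv}(Y)$. This family is exponentially large in general. They leave the nonmonotone case for future work.

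Cuts of this type appear in Israeli and Wood (2002) and, for the knapsack interdiction problem (KIP), in Caprara et al. (2016). They have since been developed for submodular objectives (Tanınmış and Sinnl 2022), robust followers (Beck et al. 2023), and a max–min covering objective (Zhang et al. 2026). See also Wei and Walteros (2022) and Tahernejad and Ralphs (2025). For the KIP, there are also combinatorial exact methods (Weninger and Fukasawa 2025) and an approximation scheme (Chen et al. 2022), both of which use the knapsack structure explicitly.

Convergence of cut generation is usually argued from finiteness alone. Two quantitative bounds for monotone followers follow from standard tools. If follower solutions use at most $r$ items, the theory of representative families (Bollobás 1965, Frankl 1982, Fomin et al. 2016) shows that $\binom{r+k}{k}$ cuts suffice. If $R=\emptyset$ and a relative error $\varepsilon$ is allowed, branching on the most profitable items gives about $(k/\varepsilon)^k$ cuts. To our knowledge, the true worst-case number has not been determined.

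We replace monotonicity by the following condition.

**Assumption 1** (Width $\rho$). *There is an integer $\rho\ge1$ such that each $\hat y\in Y$ comes with a finite decomposition $\hat y=g^0+\sum_{i\in I}g^i$ satisfying the following.*

1. *$g^0_N=0$.*
2. *For each $i\in I$, $g^i_N\ge0$, and the support $N_i$ of $g^i_N$ has at most $\rho$ items.*
3. *$g^0+\sum_{i\in I'}g^i\in Y$ for every $I'\subseteq I$.*

We call $g^0$ the *base* and the other $g^i$ the *blocks*. A monotone follower has width 1, with base $(0,\hat y_R)$ and blocks $\hat y_je_j$ for $j\in N$. We always use this decomposition in the monotone case.

Relative errors change when a constant is added to the objective, so they require a normalization.

**Assumption 2.** *For every $x\in X$, the base of $y^*(x)$ satisfies $d^\top g^0\ge0$.*

This holds if $R=\emptyset$ and, more generally, if $d_R^\top y_R\ge0$ on $Y$. Otherwise, let $L$ be the smallest profit of these finitely many bases. Our upper bounds then apply to $\Phi-L$ in place of $\Phi$.

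**Definition 1.** Let $0<\varepsilon<1$. An *$\varepsilon$-reformulation* is a finite set of inequalities $w\ge c(x)$, $c\in F$, with each $c$ affine, such that

$$(1-\varepsilon)\Phi(x)\le\max_{c\in F}c(x)\le\Phi(x)\qquad\forall x\in X.$$

### 1.1. Our Contribution

Under Assumption 1, we give an exact reformulation by *block cuts*, which reduce to (2) for monotone followers (Theorem 2). Our main results concern the number of these cuts. Under Assumptions 1 and 2, we prove the following.

- **General followers.** Some set of at most $e(k+1)(\rho/\varepsilon)^k$ block cuts is an $\varepsilon$-reformulation (Theorem 3). For $\varepsilon\le1/2$, at least $(2^{-12}\rho/\varepsilon)^k$ can be necessary (Theorem 9).

- **Monotone followers with binary items.** It suffices to take
$$B(k,\varepsilon)=\sum_{h=0}^kB_h,\qquad B_h=\binom{a_h+k-h}{k-h},\qquad a_h=\left\lceil\frac{(h+1)(1-\varepsilon)}{\varepsilon}\right\rceil \tag{3}$$
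cuts (Theorem 4). The KIP attains this bound up to a factor $(1+o(1))^k$ as $\varepsilon\to0$, uniformly in $k$ (Theorems 7 and 8). Thus, as $\varepsilon\to0$, the worst-case number of cuts is $(1+o(1))\varepsilon^{-k}/k!$ for fixed $k$, and
$$\left(\frac{1+o(1)}{\varepsilon\ln(1/\varepsilon)}\right)^k\qquad\text{if } \frac{k}{\ln(1/\varepsilon)}\to\infty.$$

- **Linearly many cuts.** For $\rho=1$, only $k+\lceil\sqrt k\rceil$ cuts are needed to give $\Phi$ within a factor $2\lceil\sqrt k\rceil$ (Theorem 5). A number of cuts polynomial in $k$ cannot improve the order of this factor (Theorem 10).

The same upper bounds hold for the number of follower problems that branch-and-cut (B&C) solves at integer points (Theorem 6). Some error must be allowed for such bounds to exist. For a unit knapsack with $n$ items, capacity $n-1$, and $k=1$, an exact reformulation already needs $n$ cuts (2).

### 1.2. Outline

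Section 2 gives nonmonotone games that satisfy Assumption 1. Section 3 introduces block cuts and proves the upper bounds, and Section 4 applies them to B&C. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Applications

### 2.1. Knapsack Problems with Side Constraints

A single balance or precedence constraint can destroy the monotonicity of a knapsack follower. A few such constraints, however, leave the width bounded under the conditions below. The proof uses classical conformal decompositions. Part (b) repeats the Graver basis estimate of Eisenbrand et al. (2018), applied to the nonmonotone rows only.

**Theorem 1.** *Suppose that $(0,\hat y_R)\in Y$ for every $\hat y\in Y$. Let $\bar Q$ consist of the $m\ge1$ rows of $Q_N$ that have a negative entry. Assumption 1 holds with*

*(a) $\rho=m+1$, if all item variables are continuous;*

*(b) $\rho=(2m\Delta+1)^m$, if all item variables are integer and $\bar Q$ has integer entries of absolute value at most $\Delta$.*

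**Proof.** Fix $\hat y\in Y$ and let $g^0=(0,\hat y_R)$. Let $\mathcal K$ be the cone of all $\gamma\in\mathbb R^N_+$ such that $(\bar Q\gamma)_i\ge0$ when $(\bar Q\hat y_N)_i\ge0$, and $(\bar Q\gamma)_i\le0$ otherwise.

Suppose that $\hat y_N$ is written as a sum of vectors of $\mathcal K$, integer in case (b), and let $\gamma$ be the sum of some of them. Then $0\le\gamma\le\hat y_N$, and each entry of $Q_N\gamma$ lies between $0$ and the corresponding entry of $Q_N\hat y_N$. Since $g^0$ and $\hat y$ belong to $Y$, so does $(\gamma,\hat y_R)$. It remains to choose summands with small supports.

(a) Use extreme rays of the pointed cone $\mathcal K$. Each has $n-1$ linearly independent tight constraints, and at least $n-1-m$ of these are nonnegativity constraints.

(b) Use nonzero integer vectors $\gamma\in\mathcal K$ that are not sums of two such vectors. For such a $\gamma$, put $v=\bar Q\gamma$. Form a list with $\gamma_j$ copies of column $j$ of $\bar Q$ for each $j$, and $|v_i|$ copies of $-\operatorname{sign}(v_i)e_i$ for each $i$. The list sums to zero.

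By the Steinitz lemma (Grinberg and Sevast'yanov 1980), vectors in $\mathbb R^m$ that have norm at most $\Delta$ and sum to zero can be ordered so that every partial sum has norm at most $m\Delta$. Apply this with the maximum norm. If the list had more than $(2m\Delta+1)^m$ entries, two nonempty partial sums would coincide. The list would then split into two nonempty sublists with sum zero. Each would contain a column of $\bar Q$, because the added unit vectors cannot cancel one another. This would split $\gamma$ into two nonzero integer vectors of $\mathcal K$. Hence $\|\gamma\|_1\le(2m\Delta+1)^m$. □

The number of monotone rows and the size of their coefficients play no role.

### 2.2. Network Problems

In shortest-path interdiction with finite delays, give each arc a fast copy that can be interdicted and a slow copy that cannot. The base of a path uses its slow copies, and each block switches one arc to its fast copy. The width is 1, and our cuts are those of Israeli and Wood (2002). Here the shift described after Assumption 2 is needed.

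In a path formulation of maximum-profit multicommodity flow, the base is zero and the blocks are the path flows. The width is the largest number of interdictable arcs on an allowed path.

In assignment interdiction with a perfect matching that cannot be interdicted, that matching is a base and the alternating cycles are blocks.

### 2.3. Other Problems

Any IG satisfies Assumption 1 once the follower is given an item-free outside option of value $L\le\mathrm{OPT}$. This does not change $\Phi$ on $X$. The option serves as the base, and the switch to $\hat y$ is a single block. The width is then the largest number of items in a follower solution, and the cuts below become the usual no-good cuts. Thus the width interpolates between these cuts and (2).

## 3. Interdiction Cuts

We first extend the exact reformulation. We then bound the length of certain sequences of policies, which controls both the size of a reformulation and the work of B&C.

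### 3.1. Single-Level Reformulation

Write $a^+=\max\{a,0\}$. The *block cut* of $\hat y\in Y$ is

$$w\ge c_{\hat y}(x):=d^\top g^0+\sum_{i\in I}(d^\top g^i)^+\Bigl(1-\sum_{j\in N_i}x_j\Bigr). \tag{4}$$

For a monotone follower, this is (2). The next proof adapts that of Fischetti et al. (2019).

**Theorem 2.** *Under Assumption 1, $c_{\hat y}(x)\le\Phi(x)$ for all $\hat y\in Y$ and $x\in X$, with equality for $\hat y=y^*(x)$. Hence (1) is equivalent to minimizing $w$ subject to $x\in X$ and (4).*

**Proof.** Let $I'=\{i\in I:d^\top g^i>0,\ N_i\cap S(x)=\emptyset\}$. The point $y'=g^0+\sum_{i\in I'}g^i$ lies in $Y$ and uses no interdicted item. Each term of the sum in (4) with $i\notin I'$ is nonpositive. Hence $c_{\hat y}(x)\le d^\top y'\le\Phi(x)$.

If $\hat y=y^*(x)$, every $N_i$ lies in the support of $\hat y_N$ and therefore avoids $S(x)$. Then $c_{\hat y}(x)\ge d^\top\hat y=\Phi(x)$. □

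### 3.2. Sparse Reformulations

For policies $x^1,\dots,x^T\in X$, we write

$$S_t=S(x^t),\qquad \Phi_t=\Phi(x^t),\qquad c_t=c_{y^*(x^t)},\qquad U_t=\min_{s<t}\Phi_s\quad(t\ge2).$$

**Definition 2.** The sequence $x^1,\dots,x^T$ is an *$\varepsilon$-chain* if

$$c_s(x^t)<(1-\varepsilon)U_t\qquad\text{for all }s<t. \tag{5}$$

**Lemma 1.** *Under Assumption 1, if every $\varepsilon$-chain has length at most $T$, then some set of at most $T$ block cuts is an $\varepsilon$-reformulation.*

**Proof.** Choose $x^t$ to maximize $\Phi$ among the policies $x$ with $c_s(x)<(1-\varepsilon)\Phi(x)$ for all $s<t$, and stop when there is none. The maximum exists because $\Phi$ takes finitely many values. The candidate sets shrink, so $\Phi_t\le U_t$ and (5) holds. The process therefore stops after at most $T$ steps. By Theorem 2 and the stopping rule, its cuts satisfy Definition 1. □

Now let Assumptions 1 and 2 hold. Let $M^s_j$ be the sum of $(d^\top g^i)^+$ over the blocks of $y^*(x^s)$ with $j\in N_i$. By Theorem 2, $\Phi_s=d^\top g^0+\sum_i(d^\top g^i)^+\ge0$. Consequently,

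$$c_s(x)=\Phi_s-M^s(S(x)),\qquad M^s\ge0,\qquad M^s(S_s)=0,\qquad M^s(N)\le\rho\Phi_s. \tag{6}$$

Since $U_t\le\Phi_s$ for $s<t$, every $\varepsilon$-chain satisfies

$$M^s(S_t)>\varepsilon\Phi_s\qquad\text{for all }s<t. \tag{7}$$

The next proof is a weighted form of the disjoint-events argument for set pairs of Tuza (1987).

**Theorem 3.** *Under Assumptions 1 and 2, every $\varepsilon$-chain has length at most $e(k+1)(\rho/\varepsilon)^k$. Hence there is an $\varepsilon$-reformulation with at most this many block cuts.*

**Proof.** Put each item in a random set $D$ independently with probability $p=\varepsilon k/(\rho(k+1))$. Let $E_s$ be the event that $S_s\subseteq D$ and $M^s(D)\le\varepsilon\Phi_s$.

By (6), the expectation of $M^s(D)$ is at most $\varepsilon\Phi_s k/(k+1)$. Markov's inequality gives $M^s(D)\le\varepsilon\Phi_s$ with probability at least $1/(k+1)$. This also holds if $\Phi_s=0$, because then $M^s=0$. Since $M^s$ vanishes on $S_s$, the two conditions defining $E_s$ are independent. Thus $\Pr(E_s)\ge p^k/(k+1)$.

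If $E_s$ and $E_t$ both occurred for some $s<t$, we would have $M^s(S_t)\le M^s(D)\le\varepsilon\Phi_s$, contrary to (7). The events are therefore disjoint, and

$$T\le(k+1)p^{-k}=(k+1)(1+1/k)^k(\rho/\varepsilon)^k\le e(k+1)(\rho/\varepsilon)^k.$$

Lemma 1 gives the second claim. □

### 3.3. Monotone Followers with Binary Items

When $y_N$ is binary, an item has the same coefficient in every cut (2) that contains it. This permits a sharper count. We use the following skew form of Bollobás's theorem.

**Lemma 2** (Frankl 1982). *Let $(A_t,C_t)$, $t=1,\dots,T$, be pairs of sets with $|A_t|\le a$, $|C_t|\le b$, and $A_t\cap C_t=\emptyset$. If $A_s\cap C_t\ne\emptyset$ for all $s<t$, then $T\le\binom{a+b}{b}$.*

For unit profits and responses of equal size, a bound like the next one follows from the threshold theorem of Füredi (1984). We allow arbitrary profits and response values.

**Theorem 4.** *Suppose that the follower is monotone, that all item variables are binary, and that Assumption 2 holds. Then every $\varepsilon$-chain has length at most $B(k,\varepsilon)$. Hence there is an $\varepsilon$-reformulation with at most $B(k,\varepsilon)$ cuts (2).*

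**Proof.** Let $A_s$ be the set of items used by $y^*(x^s)$. Then $M^s(S)=d(A_s\cap S)$ for every $S\subseteq N$, and Assumption 2 gives $c_s(x)\ge d(A_s\setminus S(x))$. Fix a linear order of $N$ by nondecreasing profit.

For $t\ge2$, let $S_t^-$ be the longest initial segment of $S_t$ with $d(S_t^-)\le\varepsilon U_t$. Let $S_1^-=\emptyset$. Put $h_t=|S_t^-|$ and $S_t^+=S_t\setminus S_t^-$. By the maximality of $S_t^-$ and the choice of the order,

$$(h_t+1)d_j\ge d(S_t^-)+d_j>\varepsilon U_t\qquad\forall j\in S_t^+,\ t\ge2. \tag{8}$$

Let $A_t^+$ consist of the last $\min\{a_{h_t},|A_t|\}$ items of $A_t$. Clearly $A_t^+\cap S_t^+=\emptyset$.

We claim that $A_s^+\cap S_t^+\ne\emptyset$ whenever $s<t$ and $h_s=h_t=h$. By (7),

$$d(A_s\cap S_t)>\varepsilon\Phi_s\ge\varepsilon U_t\ge d(S_t^-),$$

so there is an item $j\in A_s\cap S_t^+$. Suppose the claim fails. Then $j\notin A_s^+$, so $A_s^+$ has exactly $a_h$ items, all of which come after $j$. None of them can lie in $S_t^-$, and hence $A_s^+\cap S_t=\emptyset$. By (8) and (3),

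$$c_s(x^t)\ge d(A_s^+)\ge a_hd_j\ge(1-\varepsilon)U_t,$$

which contradicts (5). This proves the claim.

For each $h\in\{0,\dots,k\}$, apply Lemma 2 to the pairs $(A_t^+,S_t^+)$ with $h_t=h$. Their sets have sizes at most $a_h$ and $k-h$, so there are at most $B_h$ such pairs. Summing over $h$ and applying Lemma 1 completes the proof. □

### 3.4. Linearly Many Cuts

For coarse approximations, far fewer cuts suffice. The proof adapts the own-subset method for cover-free families (Ruzsa 1994, Füredi 1996) to an ordered sequence. Square-root factors, in terms of $n$, are also familiar from the sketching of valuations (Badanidiyuru et al. 2012).

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\rho=1$. Let $q\ge1$ be an integer and $1-\varepsilon=1/(2q)$. Then every $\varepsilon$-chain has length at most*

$$q+\sum_{i=1}^{\lceil k/q^2\rceil}\binom ki.$$

*In particular, at most $k+\lceil\sqrt k\rceil$ block cuts give $\Phi$ within a factor $2\lceil\sqrt k\rceil$ on $X$.*

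**Proof.** By (6), $c_s(x)=\alpha_s+M^s(N\setminus S(x))$ with $\alpha_s\ge0$. For any nonempty set $\mathcal T$ of at most $2q$ indices larger than $s$, we have

$$\bigcap_{t\in\mathcal T}S_t\not\subseteq S_s. \tag{9}$$

Otherwise the sets $N\setminus S_t$, $t\in\mathcal T$, would cover $N\setminus S_s$. By (5), this would give $\Phi_s=c_s(x^s)\le\sum_{t\in\mathcal T}c_s(x^t)<\Phi_s$.

Mark the index $T$ and scan $s=T-1,\dots,1$. Let $K_s$ be the intersection of the sets $S_t$ over all marked $t>s$, and mark $s$ if $|K_s\setminus S_s|>k/q$. Each new mark removes more than $k/q$ items from the current intersection. Hence at most $q$ indices are marked, including $T$.

For an unmarked $s$, write $K_s\setminus S_s$ as a union of $q$ sets of size at most $\lceil k/q^2\rceil$. Suppose that each of them avoided some $S_t$ with $t>s$. Those indices and the marked indices larger than $s$ would then violate (9). So one of the sets, say $P_s$, meets every $S_t$ with $t>s$.

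For unmarked $s<t$, the set $P_s$ meets $S_t$ and $P_t$ does not. The sets $P_s$ are therefore distinct nonempty subsets of $S_T$, which proves the bound. For the last claim, take $q=\lceil\sqrt k\rceil$ and apply Lemma 1. □

## 4. A B&C Approach with a Bound on Follower Solves

Consider the scheme of Fischetti et al. (2019), run with block cuts and relative gap $\varepsilon$. It starts from $\min\{w:x\in X,\ w\ge0\}$ and the incumbent value $U=+\infty$, and it follows two rules.

1. A node is discarded when it is infeasible or its bound is at least $(1-\varepsilon)U$.
2. If a node is not discarded and its solution $(w^*,x^*)$ has $x^*\in X$, then $y^*(x^*)$ is computed. Its cut is added permanently at all nodes, $U$ is replaced by $\min\{U,\Phi(x^*)\}$, and the node is solved again.

Branching and node selection are arbitrary, and other valid inequalities may be added. Separation at fractional points is optional and is not counted below. Solving the master problem to integer optimality in each round gives the classical cutting-plane method as a special case.

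**Theorem 6.** *Under the hypotheses of Theorem 3, 4, or 5, the number of executions of Rule 2 is at most the bound in that theorem. On termination, $(1-\varepsilon)U\le\mathrm{OPT}\le U$.*

**Proof.** Let $(w^t,x^t)$ be the solution at the $t$th execution. For $t\ge2$, the incumbent value at that moment is $U_t$. The solution satisfies all earlier cuts, and its node was not discarded. Hence $c_s(x^t)\le w^t<(1-\varepsilon)U_t$ for all $s<t$, so the policies form an $\varepsilon$-chain.

All cuts are valid and $U$ never increases. Every policy in a discarded node therefore has value at least $(1-\varepsilon)U$ for the final $U$. Finally, $U$ is the value of a feasible policy. □

## 5. Lower Bounds

In this section, $X=\{x\in\{0,1\}^N:x(N)\le k\}$, and we identify a policy with the set that it interdicts. Every game constructed has bases of profit zero, so Assumption 2 holds. We write $H$ for the binary entropy. We use the standard bounds $\sum_{i\le\theta k}\binom ki\le2^{H(\theta)k}$ and $H(\theta)\le2\sqrt\theta$ for $0<\theta\le1/2$.

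### 5.1. Two Counting Arguments

An *oracle method* knows $X$ and $d$ but learns about $Y$ only through queries. A query consists of a linear objective and a set of items fixed to zero, and the reply is any optimal solution. The method must return a number in $[(1-\varepsilon)\mathrm{OPT},\mathrm{OPT}]$. For monotone followers, the scheme of Section 4 without optional cuts is such a method.

We say that a class of games with $n$ items *requires $T$ cuts* if all three of the following statements hold.

- **(L1)** In some game of the class, every set of block cuts with $\min_{x\in X}\max_c c(x)\ge(1-\varepsilon)\mathrm{OPT}$ has at least $T$ members. In particular, so does every $\varepsilon$-reformulation by block cuts.
- **(L2)** Every deterministic oracle method for the class makes at least $T$ queries in the worst case.
- **(L3)** In some game of the class, every $\varepsilon$-reformulation by arbitrary affine functions has at least $T/(n+1)^2$ members.

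Statement (L3) covers the lifted and modified cuts of Fischetti et al. (2019), as well as facet-defining inequalities of the form $w\ge c(x)$.

**Lemma 3.** *Let $G$ be a game with bounded follower set $Y\ni0$ and $\Phi\equiv V>0$ on $X$, and let $\mathcal C\subseteq X$. For each $C\in\mathcal C$, let $G_C$ be a game with follower set $Y_C\subseteq Y$, the same objective and decompositions, and value less than $(1-\varepsilon)V$ at $C$. If each $y\in Y$ lies outside at most $\beta$ of the sets $Y_C$, then any class containing these games satisfies (L1) and (L2) with $T=|\mathcal C|/\beta$.*

**Proof.** Any set of fewer than $|\mathcal C|/\beta$ points of $Y$ is contained in some $Y_C$. The cuts of these points are valid for $G_C$, so they are all below $(1-\varepsilon)V$ at $C$. This proves (L1) for $G$.

If these points are the replies received on $G$, they are also correct replies on $G_C$. The method then returns the same number on both games. This number is at least $(1-\varepsilon)V$, which exceeds the optimum of $G_C$. This proves (L2). □

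**Lemma 4.** *Let $\mathcal C\subseteq X$ and $V>0$. Suppose that, for every $\mathcal F\subseteq\mathcal C$, a class contains a game whose value is $V$ on $\mathcal F$ and less than $(1-\varepsilon)V$ on $\mathcal C\setminus\mathcal F$. Then the class satisfies (L3) with $T=|\mathcal C|$.*

**Proof.** Suppose that each of these games has an $\varepsilon$-reformulation with at most $p$ members. Then each $\mathcal F$ is a union of $p$ sets of the form $\{C\in\mathcal C:c(C)\ge(1-\varepsilon)V\}$. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By Sauer (1972), they cut out at most $\sum_{i\le n+1}\binom Ti\le(T+1)^{n+1}$ subsets of $\mathcal C$. Hence $2^T\le(T+1)^{(n+1)p}$. Since $T+1\le2^{n+1}$, we obtain $p\ge T/(n+1)^2$. □

### 5.2. Results for Binary Items

Define $\underline B(k,\varepsilon)=\max_{0\le h\le k}B_h/\binom kh^2$.

**Theorem 7.** *For all $k\ge1$ and $0<\varepsilon<1$, there is an $n\le3k/\varepsilon$ such that the monotone games with $n$ binary items and $R=\emptyset$ require $\underline B(k,\varepsilon)$ cuts. The game in (L1) is a KIP with unit profits and weights.*

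**Proof.** Let $h$ attain the maximum. Put $r=a_h+h=\lceil(h+1)/\varepsilon\rceil-1$ and $n=r+k$. Since $a_h\ge1$ and $\varepsilon r<h+1$, we have $0\le r-h-1<(1-\varepsilon)r$.

Take unit profits and $Y=\{y\in\{0,1\}^N:y(N)\le r\}$, so that $\Phi\equiv r$. Let $\mathcal C$ consist of all $k$-subsets of $N$, and let

$$Y_C=\{y\in Y:\ y(N\setminus C)\le r-h-1\}.$$

Given $y\in Y$, extend its support to a set $A$ of size $r$. If $y\notin Y_C$, then $|A\cap C|\le h$, so $C$ contains at least $k-h$ of the $k$ items outside $A$. At most $\beta=\binom kh\binom{r+h}{h}$ sets $C$ have this property. The identity $\binom{r+k}{k}\binom kh=\binom{r+k}{k-h}\binom{r+h}{h}$ gives

$$\frac{|\mathcal C|}{\beta}=\binom{r+k}{k-h}\Big/\binom kh^2\ge\underline B(k,\varepsilon).$$

Lemma 3 yields (L1) and (L2).

For (L3), take a maximal family $\mathcal C'\subseteq\mathcal C$ with $|C\setminus C'|>h$ for all distinct members $C,C'$. The same count shows that $|\mathcal C'|\ge|\mathcal C|/\beta$. For $\mathcal F\subseteq\mathcal C'$, let the follower choose either the empty set or any set disjoint from some member of $\mathcal F$. This independence system is described by its circuit inequalities, so the game is monotone. Its value is $r$ on $\mathcal F$ and at most $r-h-1$ on $\mathcal C'\setminus\mathcal F$. Apply Lemma 4. □

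The next result evaluates $B(k,\varepsilon)$ and shows that Theorems 4 and 7 match.

**Theorem 8.** *Let $\Lambda=\ln(1/\varepsilon)$, $\mu=\min\{k,\Lambda\}$, and $B=B(k,\varepsilon)$.*

*(a) If $\varepsilon\le1/3$, then $(2e\varepsilon\mu)^{-k}\le B\le(9/(\varepsilon\mu))^k$.*

*(b) Let $\varepsilon\to0$. For fixed $k$, $B=(1+o(1))\varepsilon^{-k}/k!$. If $k/\Lambda\to\infty$, then $B^{1/k}=(1+o(1))/(\varepsilon\Lambda)$.*

*(c) As $\varepsilon\to0$, $\underline B(k,\varepsilon)\ge(1-o(1))^kB$, uniformly in $k$.*

**Proof.** For $0<p<1$, put $\zeta=(1-p)^{-1/\varepsilon}\le\exp\bigl(p/(\varepsilon(1-p))\bigr)$. A binomial probability is at most one, so $B_h\,p^{k-h}(1-p)^{a_h}\le1$. Since $a_h\le(h+1)/\varepsilon$, this gives $B_h\le p^{h-k}\zeta^{h+1}$. Hence

$$B\le\frac{\zeta\,p^{-k}}{1-p\zeta}\qquad\text{if }p\zeta<1. \tag{10}$$

For the lower estimates, let $\varepsilon\le1/3$, $h_0=\lfloor k/\Lambda\rfloor$, and $j=k-h_0\ge1$. Then $h_0+1\ge k/\mu$, and so

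$$B\ge\frac{a_{h_0}^{\,j}}{j!},\qquad \frac{a_{h_0}}{k}\ge\frac{1-\varepsilon}{\varepsilon\mu}. \tag{11}$$

(a) Take $p=\varepsilon\mu/4<1/2$. Then $\zeta\le e^{\mu/2}$ and $p\zeta\le\sqrt\varepsilon\,\Lambda/4<1/5$. By (10),

$$B\le\tfrac54\bigl(4\sqrt e/(\varepsilon\mu)\bigr)^k\le\bigl(9/(\varepsilon\mu)\bigr)^k.$$

By (11) and $j!\le k^j$,

$$B\ge(2\varepsilon\mu)^{-j}\ge(2\varepsilon\mu)^{-k}\varepsilon^{h_0}\ge(2e\varepsilon\mu)^{-k}.$$

(b) For fixed $k$, we have $B_0=(1+o(1))\varepsilon^{-k}/k!$, and the other terms are $O(\varepsilon^{1-k})$.

Now let $k/\Lambda\to\infty$. Fix $0<\gamma<1$ and take $p=\gamma\varepsilon\Lambda$. For small $\varepsilon$, we have $\zeta\le\varepsilon^{-(1+\gamma)/2}$ and $p\zeta\le1/2$. Then (10) gives $B\le(2/\varepsilon)p^{-k}$. Since $(2/\varepsilon)^{1/k}\to1$ and $\gamma$ is arbitrary, the upper estimate follows.

For the lower estimate, use (11), $j!\le e\sqrt k\,(k/e)^j$, $j\ge k(1-1/\Lambda)$, and $\varepsilon^{1/\Lambda}=1/e$. They give

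$$B^{1/k}\ge(e\sqrt k)^{-1/k}\left(\frac{e(1-\varepsilon)}{\varepsilon\Lambda}\right)^{1-1/\Lambda}=\frac{1+o(1)}{\varepsilon\Lambda}.$$

(c) Put $\eta=\Lambda^{-1/2}$. For $h<k$, we have $a_h+k-h\le2k/\varepsilon$. Thus, for all $h\le k$,

$$B_h\le\frac{(2k/\varepsilon)^{k-h}}{(k-h)!}\le e^{2k}\varepsilon^{h-k}.$$

Summing the geometric series and using (a), we obtain

$$\frac1B\sum_{h>\eta k}B_h\le2\bigl(2e^3\Lambda e^{-\sqrt\Lambda}\bigr)^k.$$

Once $\varepsilon$ is below an absolute constant, the right-hand side is at most $\eta\le1/2$ for every $k\ge1$. Therefore

$$(1-\eta)B\le\sum_{h\le\eta k}B_h\le\underline B(k,\varepsilon)\sum_{h\le\eta k}\binom kh^2\le4^{H(\eta)k}\,\underline B(k,\varepsilon).$$

The claim follows because $\eta\to0$. □

### 5.3. Results for General Followers

Binary items save a factor of order $\mu$ in the base of the exponential. This saving disappears when an item can be used at different levels in different solutions. Our construction stacks binary codes of decreasing distance, as in multilevel coding (Imai and Hirakawa 1977). Item weights on several scales then compensate for the small distances at the later levels.

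**Lemma 5.** *Let $k,\ell\ge1$. There are a set $N$ of $k2^\ell$ items and a family $\mathcal C$ of at least $2^{(\ell-2)k}$ $k$-subsets of $N$ with the following property. To each $S\subseteq N$ with $|S|\le k$, one can assign a member $\nu(S)\in\mathcal C$ and a rational probability vector $\pi_S$ on $N$ such that*

$$\pi_S(S)=0,\qquad \pi_S(C')>2^{-\ell-8}\quad\forall C'\in\mathcal C\setminus\{\nu(S)\}.$$

*Moreover, $\nu(C)=C$ for all $C\in\mathcal C$.*

**Proof.** For $j=1,\dots,\ell$, put $\theta_j=\frac1{32}(2/3)^{j-1}$. Let $\mathcal B_j\subseteq\{0,1\}^k$ be a maximal set of words at pairwise Hamming distance greater than $\theta_jk$. By maximality, the balls of radius $\theta_jk$ around its words cover $\{0,1\}^k$. Hence $|\mathcal B_j|\ge2^{(1-H(\theta_j))k}$. Furthermore,

$$\sum_jH(\theta_j)\le\frac{2}{\sqrt{32}\,\bigl(1-\sqrt{2/3}\bigr)}<2.$$

Let $N=\{1,\dots,k\}\times\{0,1\}^\ell$. Each choice of words $v^j\in\mathcal B_j$, $j=1,\dots,\ell$, defines a set

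$$C=\{(i,\,v^1_i\cdots v^\ell_i):\ i=1,\dots,k\}.$$

These sets form $\mathcal C$, and there are at least $2^{(\ell-2)k}$ of them.

For such a set $C$, let $W_j(C)$ consist of the items $(i,\sigma)$ for which $\sigma$ begins with $v^1_i\cdots v^{j-1}_i$. Then $W_1(C)=N$ and $|W_j(C)|=k2^{\ell-j+1}$. Writing $\chi$ for incidence vectors, define

$$\omega_C=\sum_{j=1}^\ell\frac{2}{\theta_jk}\,\chi_{W_j(C)}.$$

This vector is positive on $N$, and

$$\omega_C(N)=64\cdot2^\ell\sum_{j=1}^\ell(3/4)^{j-1}<2^{\ell+8}.$$

Given $S$, let $C=\nu(S)$ minimize $|C\setminus S|$ over $\mathcal C$. Obtain $\pi_S$ from $\omega_C$ by setting the entries in $S$ to zero and normalizing.

Let $C'\in\mathcal C\setminus\{C\}$, and let $j$ be the first level at which the words of $C$ and $C'$ differ. Then $C'\subseteq W_j(C)$ and $|C'\setminus C|>\theta_jk$. Since $|S|\le|C|$, and by the choice of $C$,

$$|C'\setminus C|\le|C'\setminus S|+|S\setminus C|\le|C'\setminus S|+|C\setminus S|\le2|C'\setminus S|.$$

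Thus $\omega_C(C'\setminus S)>1$, which gives $\pi_S(C')>2^{-\ell-8}$. □

**Theorem 9.** *Let $k,\rho\ge1$ and $0<\varepsilon\le\min\{1/2,\,2^{-12}\rho\}$. There is an $n\le k\rho/\varepsilon$ such that the games with $n$ items that satisfy Assumptions 1 and 2 with width $\rho$ require $(2^{-12}\rho/\varepsilon)^k$ cuts. For $\rho=1$, this holds for monotone games with continuous items.*

If $\varepsilon>2^{-12}\rho$, the stated number is less than one, so that restriction loses nothing.

**Proof.** Let $\ell$ be the largest integer with $2^{-\ell-8}\ge2\varepsilon/\rho$. Then $\ell\ge3$, and Lemma 5 gives a family with $|\mathcal C|\ge(2^{-12}\rho/\varepsilon)^k$.

The follower has a binary variable $\lambda_S$ for each $S\in X$ and a continuous variable $z_\tau$ for each tuple $\tau\in N^\rho$. It maximizes $\sum_\tau z_\tau$ subject to

$$\sum_{S\in X}\lambda_S\le1,\qquad 0\le z_\tau\le\sum_{S\in X}\lambda_S\prod_{i=1}^\rho\pi_S(\{\tau_i\}),\qquad y_j=\sum_{\tau\text{ containing }j}z_\tau.$$

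The item variables are the $y_j$, with $u_j=1$. The base of a solution keeps $\lambda$ and sets all other variables to zero. Each $z_\tau$, together with its contributions to $y$, forms a block with at most $\rho$ items. For $\rho=1$, we have $y=z$, and eliminating $z$ gives a monotone game.

For $\mathcal S\subseteq X$, let $G(\mathcal S)$ be the game in which $\lambda_S$ is fixed to zero for $S\notin\mathcal S$. Interdicting an item forces $z_\tau=0$ for exactly the tuples that contain it. The value function of $G(\mathcal S)$ is therefore

$$\max_{S\in\mathcal S}\bigl(1-\pi_S(S(x))\bigr)^\rho,$$

or zero if $\mathcal S=\emptyset$. The term for $S$ equals 1 at the policy $S$. At a policy $C\in\mathcal C\setminus\{\nu(S)\}$, it is less than

$$(1-2\varepsilon/\rho)^\rho\le e^{-2\varepsilon}\le1-\varepsilon.$$

Apply Lemma 3 with $V=1$, $G=G(X)$, and $G_C=G(\{S:\nu(S)\ne C\})$. At most one $\lambda_S$ is nonzero in any solution, so $\beta=1$. This proves (L1) and (L2). Lemma 4, applied to the games $G(\mathcal F)$ for $\mathcal F\subseteq\mathcal C$, proves (L3). □

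### 5.4. Results for Polynomially Many Cuts

The polynomial construction of Kautz and Singleton (1964) shows that the factor in Theorem 5 has the right order.

**Theorem 10.** *Let $q$ be a prime, let $1\le h<q$ be an integer, and put $k=q^2-q$. There is a monotone game with binary items in which every $\varepsilon$-reformulation by cuts (2) with $1-\varepsilon>h/q$ has at least $q^{h+1}$ members.*

**Proof.** Let $N=\mathbb F_q^2$, with unit profits. The follower chooses a subset of the graph of a polynomial of degree at most $h$. There are $q^{h+1}$ such graphs, and any two share at most $h$ points. The policy that leaves exactly one graph has value $q$. At this policy, a cut from a subset of any other graph has value at most $h<(1-\varepsilon)q$. Each graph therefore needs its own cut. □

For these values of $k$, fewer than $k^{(h+1)/2}$ cuts (2) thus cannot guarantee a factor below $\sqrt k/h$.

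## 6. Conclusions

The exact reformulation of monotone IGs extends to followers whose solutions split into removable blocks. Under Assumption 2 and for $\varepsilon\le1/2$, the worst-case number of block cuts needed for relative error $\varepsilon$ is $(\Theta(\rho/\varepsilon))^k$. For monotone followers with binary items, it is $B(k,\varepsilon)$ up to a factor $(1+o(1))^k$ as $\varepsilon\to0$. In this case, the knapsack problem is asymptotically the worst follower, and B&C is optimal among deterministic oracle methods up to the same factor.

These results count cuts and follower solves. They do not bound the time spent on the integer master problem. The best constant in the base $\Theta(\rho/\varepsilon)$ remains open, and the practical value of block cuts for nonmonotone followers remains to be tested.
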